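\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\wn}[1]{\lVert #1\rVert_{\eta}}
\newcommand{\Ln}[1]{\lVert #1\rVert_{L^1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Maximal Local Tuning Rule for Incremental Stability of Anti-windup PI-control in Resource Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable, minimum-phase linear agents of relative degree one and arbitrary order. They share a resource through slope-restricted input nonlinearities and a coupling that is diagonally dominant after scaling, such as an M-matrix. Each agent runs its own proportional-integral controller with anti-windup. We give a local tuning rule, consisting of two inequalities on one impulse response, under which all closed-loop trajectories approach each other exponentially for every time-varying disturbance. Earlier guarantees covered first-order agents and constant disturbances, under a strictly narrower rule. The new rule cannot be enlarged: any agent of our class that violates it can be joined to first-order agents obeying the earlier rule, in a saturated M-matrix network, so that one periodic disturbance has two periodic responses. For saturation and constant disturbances, the first inequality alone gives global asymptotic stability.
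\end{abstract}

\section{Introduction}
This paper concerns agents that draw on a common supply of limited capacity, such as buildings in a district heating grid. Agner, Hansson, Kergus, Rantzer, Tarbouriech and Zaccarian \cite{source} modeled such a network by
\begin{equation}\label{eq:first}
 \dot x_i=-a_ix_i+(Bf(u))_i+w_i,\qquad i=1,\dots,n,
\end{equation}
where $a_i>0$, $B$ is an M-matrix, $f$ is a componentwise nonlinearity with slopes in $[0,1]$, and $w$ is constant. They gave agent $i$ a proportional-integral (PI) controller with proportional gain $p_i$, integral gain $r_i$ and anti-windup gain $s_i$. Their stability theorem \cite[Theorem 2]{source} states that the closed loop has a globally asymptotically stable equilibrium if
\begin{equation}\label{eq:old}
 r_i<a_ip_i\quad\text{and}\quad p_is_i<1\qquad\text{for all } i.
\end{equation}
They left open the transient response, time-varying disturbances, multi-state agents and nonlinear couplings. Agner and Rantzer \cite{AR} then treated continuous competitive couplings with saturation, using a weighted 1-norm as Lyapunov function. Their result keeps the first-order agents, the constant disturbance and the rule \eqref{eq:old}.

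When the disturbance varies, the natural replacement for stability of an equilibrium is incremental stability, meaning that the network forgets its initial state. This was proposed as a goal of anti-windup design in \cite{berg}. It does not follow from the usual absolute stability tests. In particular, the multipliers of Zames and Falb \cite{ZF} do not in general certify it \cite{KS,heath}. Sufficient conditions in weighted 1-norms are available from contraction theory \cite{DJB} and for positive Lur'e systems \cite{PG}.

Here we determine how far \eqref{eq:old} can be extended if every M-matrix network is to be incrementally stable. We allow stable, minimum-phase agents of relative degree one and any order, and give a local rule that guarantees exponential incremental stability (Theorem~\ref{thm:inc}). For \eqref{eq:first} the rule reads
\begin{equation}\label{eq:new}
 r_i\le a_ip_i\quad\text{and}\quad p_is_i\,(a_ip_i-2r_i)\le 2\,(a_ip_i-r_i).
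\end{equation}
Given the first inequality, $p_is_i\le2$ is always allowed, and $s_i$ is unrestricted when $a_ip_i\le 2r_i$. We then show that no further agent of our class can be admitted (Theorem~\ref{thm:nec}). This converse uses periodic disturbances. For saturation and constant disturbances, we show that the bound on the anti-windup gain can be dropped (Theorem~\ref{thm:const}).

The sufficiency proof carries the 1-norm argument of \cite{AR} over to convolution equations, and obtains the exponential rate by an argument of Datko \cite{datko}. The converse is in the spirit of the necessity of small-gain conditions for time-varying perturbations \cite{DO}. The difference is that the perturbation is not free here: it has to be built from well-tuned PI loops and a constant M-matrix.

Section~\ref{sec:data} describes the network and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} evaluates the rule on two building models. Sections~\ref{sec:inc}--\ref{sec:const} contain the proofs of the three theorems, and Section~\ref{sec:concl} concludes.

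\textit{Notation:} For positive weights $\eta_i$ and a family $X=(X_i)$ of scalars or vectors, $\wn{X}=\sum_i\eta_i\lVert X_i\rVert_1$. For functions on $[0,\infty)$ we write $\Ln{k}=\int_0^\infty|k|\,dt$ and $(k*u)(t)=\int_0^tk(t-\tau)u(\tau)\,d\tau$, and $\hat k(\lambda)$ is the Laplace transform of $k$. The first coordinate vector is $\ee$, and $\sat$ clips each component to $[-1,1]$. An M-matrix has non-positive off-diagonal entries and eigenvalues with positive real part. A matrix $B$ with non-positive off-diagonal entries is an M-matrix if and only if $\eta^\top B$ is entrywise positive for some positive vector $\eta$ \cite[Theorem 2.5.3]{HJ}.

\section{Problem Data and Controller}\label{sec:data}
Agent $i$ has a state vector $\xi_i$, a scalar input $y_i$ and a scalar control error $x_i$:
\begin{equation}\label{eq:plant}
 \dot\xi_i=A_i\xi_i+E_iy_i,\qquad x_i=C_i\xi_i,\qquad y=b(f(u))+w(t).
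\end{equation}
The disturbance $w$ is any locally integrable function. We use the controller of \cite{source},
\begin{equation}\label{eq:ctrl}
 \dot z_i=x_i+s_ih_i(u_i),\qquad u_i=-p_ix_i-r_iz_i,\qquad h_i(u_i)=u_i-f_i(u_i).
\end{equation}
We write $X_i=(\xi_i,z_i)$ and $G_i(\lambda)=C_i(\lambda I-A_i)^{-1}E_i$, and call $(A_i,E_i,C_i,p_i,r_i,s_i)$ the \emph{type} of agent $i$.

\begin{assumption}\label{as:f}
The map $f(u)=(f_1(u_1),\dots,f_n(u_n))$ has non-decreasing, 1-Lipschitz components.
\end{assumption}

\begin{assumption}\label{as:agent}
For each $i$, the matrix $A_i$ is Hurwitz, $C_iE_i>0$, all zeros of $G_i$ have negative real part, and $p_i,r_i,s_i>0$.
\end{assumption}

\begin{assumption}\label{as:b}
The map $b:\R^n\to\R^n$ is continuously differentiable. There are weights $\eta_i>0$ and constants $\mu,L>0$ such that its Jacobian $J$, at every point in the range of $f$, satisfies
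\begin{equation}\label{eq:dom}
 \eta_jJ_{j,j}-\sum_{i\ne j}\eta_i|J_{i,j}|\ge\mu\eta_j,\qquad \sum_i\eta_i|J_{i,j}|\le L\eta_j\qquad\text{for all } j.
\end{equation}
\end{assumption}

Assumption~\ref{as:b} holds for $b(v)=Bv$ with any M-matrix $B$, so \eqref{eq:first} is a special case. Compared with \cite{AR}, it asks for smoothness and a uniform margin, but puts no sign condition on the off-diagonal entries. Under these assumptions the closed-loop vector field is globally Lipschitz in the state, so solutions are unique and exist for all time. Assumption~\ref{as:agent} also gives $G_i(0)>0$.

Set $\ell_i=p_iC_iE_i$ and $c_i=r_is_i$. The tuning rule is stated through the impulse response $k_i$ defined by
\begin{equation}\label{eq:kernel}
 1+\hat k_i(\lambda)=\frac{\ell_i}{(p_i\lambda+r_i)G_i(\lambda)}.
\end{equation}
It decays exponentially and depends only on $G_i$ and $r_i/p_i$. The next lemma, proved in the appendix, shows how it enters the dynamics.

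\begin{lemma}\label{lem:nf}
Let Assumption~\ref{as:agent} hold, and put $H_i=(p_iC_iA_i+r_iC_i)/\ell_i$, $F_i=A_i-E_iH_i$ and $\zeta_i=\ell_i\xi_i+E_iu_i$. Then $F_i$ is Hurwitz and $k_i(t)=-H_ie^{F_it}E_i$. The linear map $X_i\mapsto\chi_i=(u_i,\zeta_i)$ is invertible and transforms \eqref{eq:plant}--\eqref{eq:ctrl} into
\begin{equation}\label{eq:nf}
\begin{aligned}
 \dot u_i&=-k_i(0)u_i-c_ih_i(u_i)-H_i\zeta_i-\ell_iy_i,\\
 \dot\zeta_i&=F_i\zeta_i-F_iE_iu_i-c_iE_ih_i(u_i).
\end{aligned}
\end{equation}
Equivalently, for a constant vector $Q_i$ and a Hurwitz matrix $M_i$,
\begin{equation}\label{eq:lure}
 \dot\chi_i=M_i\chi_i+Q_if_i(u_i)-\ell_i\ee\,y_i .
\end{equation}
\end{lemma}

\section{Main Results}\label{sec:main}
We state the tuning rule and its consequences first, and its necessity afterwards. The proofs follow in Sections~\ref{sec:inc}--\ref{sec:const}. For $c\ge0$ define
\begin{equation}\label{eq:Delta}
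 \Delta_i(c)=\int_0^\infty|\dot k_i(t)+ck_i(t)|\,dt-k_i(0)-c .
\end{equation}

\begin{assumption}\label{as:tune}
For each $i$, \textup{(a)} $\Delta_i(0)\le0$ and \textup{(b)} $\Delta_i(r_is_i)\le0$.
\end{assumption}

Since $\Delta_i(0)=\int_0^\infty(|\dot k_i|+\dot k_i)\,dt$, part (a) says that $k_i$ is non-increasing. It concerns only the PI gains. Part (b) then limits the anti-windup gain. Both parts have the form of the $L^1$ bound in \cite{ZF}, but we do not assume that $f$ is odd.

\begin{theorem}[Exponential Incremental Stability]\label{thm:inc}
Let Assumptions~\ref{as:f}--\ref{as:tune} hold. There are $K,\alpha>0$ such that any two solutions $X,X'$ of \eqref{eq:plant}--\eqref{eq:ctrl}, with disturbances $w,w'$, satisfy
\begin{equation}\label{eq:iss}
 \wn{X(t)-X'(t)}\le Ke^{-\alpha t}\wn{X(0)-X'(0)}+K\int_0^te^{-\alpha(t-\tau)}\wn{w(\tau)-w'(\tau)}\,d\tau
\end{equation}
for all $t\ge0$. The constants depend only on $\mu$, $L$ and the set of agent types, and not otherwise on $n$, $\eta$, $b$ or $f$. For each constant $w$ there is a unique equilibrium $X^0(w)$, and for each $T$-periodic $w$ there is a unique $T$-periodic solution. Both are globally exponentially stable.
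\end{theorem}

In the two cases most relevant for heating, the rule can be checked without computing $k_i$. The calculation is in the appendix.

\begin{proposition}\label{prop:rules}
Consider one agent with gains $p,r,s>0$.
\begin{enumerate}[(i)]
\item If $G(\lambda)=g/(\lambda+a)$ with $g,a>0$, then Assumption~\ref{as:tune} is equivalent to \eqref{eq:new}.
\item If $G(\lambda)=\sum_{j=1}^mg_j/(\lambda+a_j)$ with $g_j>0$ and $0<a_1<\dots<a_m$, then a minimal realization satisfies Assumption~\ref{as:agent}, and Assumption~\ref{as:tune} holds whenever $r\le a_1p$ and $ps\le2$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:inc} therefore contains \cite[Theorem 2]{source}. The agents in (ii) are the relaxation systems of Willems \cite{willems}. They include every stable resistor-capacitor model of a building in which heat is supplied and temperature is measured at the same node. To tune such an agent, a lower bound on its slowest decay rate is enough.

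\begin{corollary}[Slowly Varying Disturbances]\label{cor:slow}
Let Assumptions~\ref{as:f}--\ref{as:tune} hold and let $\wn{w(t)-w(\tau)}\le\nu|t-\tau|$ for all $t,\tau$. Then every solution satisfies
\[
 \limsup_{t\to\infty}\wn{X(t)-X^0(w(t))}\le K\nu/\alpha^2 .
\]
\end{corollary}

\begin{remark}
Let $f=\sat$ and let $b(v)=Bv$ with $B$ an M-matrix. The equilibrium equations for $(x,u)$ are then those of \eqref{eq:first} and \eqref{eq:ctrl} with $a_i=1/G_i(0)$. By \cite[Theorem 3]{source}, the equilibrium minimizes $\sum_i\eta_i|x_i|/G_i(0)$ among all steady states of the plant with inputs in $[-1,1]^n$. Corollary~\ref{cor:slow} shows that the network tracks this moving optimum with asymptotic error $O(\nu)$.
\end{remark}

We next show that neither part of Assumption~\ref{as:tune} can be weakened.

\begin{theorem}[Necessity of the Tuning Rule]\label{thm:nec}
Consider one agent that satisfies Assumption~\ref{as:agent} and violates Assumption~\ref{as:tune}. There is a network consisting of this agent and finitely many first-order agents satisfying \eqref{eq:old}, with $f=\sat$ and $b(v)=Bv$ for an M-matrix $B$, that has two distinct $T$-periodic solutions for some $T>0$ and some continuous $T$-periodic disturbance.
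\end{theorem}

\begin{remark}
Thus, among the types allowed by Assumption~\ref{as:agent}, Assumption~\ref{as:tune} defines the largest class that contains the agents of \cite{source} and makes every saturated M-matrix network built from it incrementally stable. A particular network can be incrementally stable without satisfying the rule.
\end{remark}

With saturation, part (b) is needed only because the disturbance varies.

\begin{theorem}[Stability for Constant Disturbances]\label{thm:const}
Let $f=\sat$, let $w$ be constant, and let Assumptions~\ref{as:agent}, \ref{as:b} and \ref{as:tune}(a) hold. Then \eqref{eq:plant}--\eqref{eq:ctrl} has a globally asymptotically stable equilibrium, whatever the gains $s_i>0$.
\end{theorem}

\section{Numerical Examples}\label{sec:ex}
We first return to the ten buildings simulated in \cite[Section 4]{source}. Each has decay rate $a=0.167/2=0.0835$ and gains $p=2.5$, $r=0.2$, $s=2$. Since $ps=5$, the rule \eqref{eq:old} does not cover this tuning. However, $ap=0.20875$ lies between $r$ and $2r$, so \eqref{eq:new} holds. The coupling is $B_{i,i}=12$ and $B_{i,j}=-0.15\min(i,j)$ for $i\neq j$, which satisfies \eqref{eq:dom} with $\eta_i=1$ and $\mu=5.25$. Theorem~\ref{thm:inc} therefore applies to that simulation, including its time-varying outdoor temperature.

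Next consider a normalized building with an air temperature $\xi_1$ and a wall temperature $\xi_2$:
\[
 \dot\xi_1=-2\xi_1+\xi_2+y,\qquad \dot\xi_2=\xi_1-2\xi_2,\qquad x=\xi_1 .
\]
Here $G(\lambda)=(\lambda+2)/((\lambda+1)(\lambda+3))$. For $r/p=1/2$, equation \eqref{eq:kernel} gives
\[
 k(t)=\tfrac56e^{-t/2}+\tfrac23e^{-2t},
\]
so $\Delta(0)=0$. For $c\ge2$ we have $\dot k+ck\ge0$, and hence $\Delta(c)=c-3$. As $\Delta$ is convex, Assumption~\ref{as:tune} holds exactly when $rs\le3$, that is, when $ps\le6$. Up to this value, the building can join any M-matrix network of agents satisfying the rule. Above it, Theorem~\ref{thm:nec} gives a network whose long-run behavior depends on the initial state. By Theorem~\ref{thm:const}, that same network is globally asymptotically stable for every constant disturbance.

\section{Proof of Exponential Incremental Stability}\label{sec:inc}
The difference of two solutions of \eqref{eq:nf} will be shown to obey the linear system
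\begin{equation}\label{eq:ltv}
\begin{aligned}
 \dot u_i&=-k_i(0)u_i-c_i\psi_i-H_i\zeta_i-\ell_i(J(t)\phi)_i, &\qquad \phi_i&=\sigma_i(t)u_i,\\
 \dot\zeta_i&=F_i\zeta_i-F_iE_iu_i-c_iE_i\psi_i, & \psi_i&=(1-\sigma_i(t))u_i .
\end{aligned}
\end{equation}
Here $\sigma_i(t)\in[0,1]$ and $J(t)$ are measurable, and $J(t)$ satisfies \eqref{eq:dom}. We again write $\chi_i=(u_i,\zeta_i)$. All constants in this section depend only on $\mu$, $L$ and the set of agent types. The first lemma allows $c_i=0$, which will be used in Section~\ref{sec:const}.

\begin{lemma}\label{lem:l1}
Let Assumption~\ref{as:agent} hold, and let the $c_i$ in \eqref{eq:ltv} be any non-negative numbers. If $\Delta_i(0)\le0$ and $\Delta_i(c_i)\le0$ for all $i$, then every solution of \eqref{eq:ltv} on $[0,T]$ satisfies
\[
 \int_0^T\wn{\phi(t)}\,dt\le K_1\wn{\chi(0)},
\]
where $K_1$ does not depend on $T$.
\end{lemma}

\begin{proof}
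Solve the equation for $\zeta_i$ and insert the result in the equation for $u_i$. With $u_i=\phi_i+\psi_i$ and $q_i(t)=-H_ie^{F_it}\zeta_i(0)$, this gives
\begin{equation}\label{eq:volt}
 \dot u_i=-k_i(0)\phi_i-\dot k_i*\phi_i-(k_i(0)+c_i)\psi_i-(\dot k_i+c_ik_i)*\psi_i+q_i-\ell_i(J\phi)_i .
\end{equation}
Almost everywhere, $\frac{d}{dt}|u_i|=\sign(u_i)\dot u_i$. Also $\sign(u_i)\phi_i=|\phi_i|$ and $\sign(u_i)\psi_i=|\psi_i|$. Multiply \eqref{eq:volt} by $\sign(u_i)$, integrate, and bound both convolutions using $\int_0^T|g*\varphi|\le\Ln{g}\int_0^T|\varphi|$. We obtain
\begin{align*}
 |u_i(T)|-|u_i(0)|\le{}&\Delta_i(0)\int_0^T|\phi_i|\,dt+\Delta_i(c_i)\int_0^T|\psi_i|\,dt+\Ln{q_i}\\
 &-\ell_i\int_0^T\Big(J_{i,i}|\phi_i|-\sum_{j\ne i}|J_{i,j}||\phi_j|\Big)dt .
\end{align*}
The first two terms on the right are non-positive. Multiplying by $\eta_i/\ell_i$, summing over $i$ and using \eqref{eq:dom} yields
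\[
 \mu\int_0^T\wn{\phi}\,dt\le\sum_i\frac{\eta_i}{\ell_i}\big(|u_i(0)|+\Ln{q_i}\big).
\]
Since $F_i$ is Hurwitz, $\Ln{q_i}$ is at most a constant times $\lVert\zeta_i(0)\rVert_1$.
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{as:agent} and \ref{as:tune}, there are $K_0,\alpha>0$ such that every solution of \eqref{eq:ltv} satisfies $\wn{\chi(t)}\le K_0e^{-\alpha(t-\tau)}\wn{\chi(\tau)}$ for $t\ge\tau\ge0$.
\end{lemma}

\begin{proof}
As in \eqref{eq:lure}, we have $\dot\chi_i=M_i\chi_i+Q_i\phi_i-\ell_i\ee(J\phi)_i$. The matrices $M_i$ are Hurwitz and $\wn{J\phi}\le L\wn{\phi}$. Hence, for some $K_2,\alpha_0>0$,
\[
 \wn{\chi(t)}\le K_2e^{-\alpha_0t}\wn{\chi(0)}+K_2\int_0^te^{-\alpha_0(t-\tau)}\wn{\phi(\tau)}\,d\tau .
\]
By Lemma~\ref{lem:l1}, there is $K_3$ such that both $\sup_t\wn{\chi(t)}$ and $\int_0^\infty\wn{\chi}\,dt$ are at most $K_3\wn{\chi(0)}$. The class of systems \eqref{eq:ltv} is invariant under time shifts, so these bounds hold from any initial time. Following \cite{datko}, we combine them:
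\[
 t\wn{\chi(t)}\le K_3\int_0^t\wn{\chi(\tau)}\,d\tau\le K_3^2\wn{\chi(0)} .
\]
The norm is thus at least halved over every interval of length $2K_3^2$. The claim follows with $K_0=2K_3$ and $\alpha=(\ln2)/(2K_3^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:inc}}]
Take two solutions $\chi,\chi'$ of \eqref{eq:nf}. By Assumption~\ref{as:f}, $f_i(u_i)-f_i(u_i')=\sigma_i(t)(u_i-u_i')$ for a measurable $\sigma_i(t)\in[0,1]$. Moreover $b(f(u))-b(f(u'))=J(t)(f(u)-f(u'))$, where $J(t)$ is the average of the Jacobian of $b$ over the segment from $f(u')$ to $f(u)$. The range of $f$ is a product of intervals and \eqref{eq:dom} defines a convex set, so $J(t)$ satisfies \eqref{eq:dom}. Hence $\chi-\chi'$ solves \eqref{eq:ltv} with the additional input $-\ell_i(w_i-w_i')$ in the equation for $u_i$. Lemma~\ref{lem:exp}, variation of constants and the change of coordinates in Lemma~\ref{lem:nf} give \eqref{eq:iss}.

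If $w$ is $T$-periodic, \eqref{eq:iss} shows that some iterate of the period map is a contraction. The period map therefore has a unique fixed point. If $w$ is constant, the flow commutes with the time-one map, so it fixes the unique fixed point of that map. This point is the unique equilibrium. In both cases \eqref{eq:iss} gives global exponential stability.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:slow}}]
Applying \eqref{eq:iss} to two equilibria and letting $t\to\infty$ shows that $X^0(\cdot)$ is Lipschitz. Now fix $t$ and compare $X$ with the equilibrium for the constant disturbance $w(t)$. This gives
\[
 \wn{X(t)-X^0(w(t))}\le Ke^{-\alpha t}\wn{X(0)-X^0(w(t))}+K\nu/\alpha^2 .
\]
The first term tends to zero because $X^0(w(t))$ grows at most linearly.
\end{proof}

\section{Proof of Necessity}\label{sec:nec}
Along a trajectory with $f=\sat$, small deviations obey \eqref{eq:ltv}, with $\sigma_i=0$ when agent $i$ is saturated and $\sigma_i=1$ otherwise. The disturbance can prescribe these signals. We first show that the offending agent amplifies a short pulse in the $L^1$ sense. We then use a ring of well-tuned agents to store its response and return it as new pulses, so that the amplification compounds.

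The offending agent has index $0$, which we omit from $k,c,H,F,E,M$ and $\Delta$. A \emph{schedule} is a piecewise constant choice of signals $\sigma_i(t)\in\{0,1\}$.

\begin{lemma}\label{lem:amp}
Let $\Delta(0)>0$ or $\Delta(c)>0$. Consider \eqref{eq:ltv} for this agent alone, with $\ell_0J=d$ and $\chi(0)=\ee$. There are $d>0$, a schedule $\sigma$ and times $0=t_0<\dots<t_m$ such that the numbers
\[
 \beta_j=\int_{t_{j-1}}^{t_j}d\,\sigma(t)u(t)\,dt
\]
satisfy $\beta_1\ne0$ and $\gamma:=\sum_{j=1}^m|\beta_j|>1$.
\end{lemma}

\begin{proof}
It is enough to achieve $\Ln{d\sigma u}>1$. Indeed, this norm is the supremum of $\sum_j|\beta_j|$ over finite partitions, and initial intervals with zero integral can be merged into the next one.

Let $\sigma=0$ on $[0,\epsilon)$ and $\sigma=1$ afterwards, where $\epsilon\ge0$. Write $(u_\epsilon,\zeta_\epsilon)=e^{M\epsilon}\ee$ and move the time origin to $\epsilon$. Put
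\[
 D=d+k(0),\qquad \rho_D(t)=De^{-Dt},\qquad q(t)=-He^{Ft}\zeta_\epsilon .
\]
By \eqref{eq:volt}, $\dot u=-Du-\dot k*u+q$. Hence $U=Du$ satisfies
\begin{equation}\label{eq:U}
 U=u_\epsilon\rho_D+\rho_D*q-D^{-1}\rho_D*\dot k*U .
\end{equation}
Taking $L^1$ norms over finite intervals shows that $\Ln{U}\le2(|u_\epsilon|+\Ln{q})$ when $D>2\Ln{\dot k}$. We use two facts about an arbitrary $\varphi\in L^1$. First, $\rho_D*\varphi\to\varphi$ in $L^1$ as $D\to\infty$. Second, splitting the integral at $t=D^{-1/2}$ gives
\begin{equation}\label{eq:split}
 \Ln{u_\epsilon\rho_D+\varphi}\ge|u_\epsilon|\big(1-2e^{-\sqrt D}\big)+\Ln{\varphi}-2\int_0^{D^{-1/2}}|\varphi|\,dt .
\end{equation}

Suppose that $\Delta(0)>0$. Take $\epsilon=0$, so that $u_\epsilon=1$ and $q=0$. Then \eqref{eq:U} gives $U=\rho_D+O(1/D)$ in $L^1$. Substituting this back gives $U=\rho_D-\dot k/D+o(1/D)$. By \eqref{eq:split},
\[
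 \Ln{du}\ge\Big(1-\frac{k(0)}{D}\Big)\Big(1+\frac{\Ln{\dot k}}{D}+o(1/D)\Big)=1+\frac{\Delta(0)}{D}+o(1/D),
\]
which exceeds one for large $d$.

Suppose instead that $\Delta(c)>0$. From \eqref{eq:ltv} with $\sigma=0$,
\[
 u_\epsilon=1-\epsilon(k(0)+c)+O(\epsilon^2),\qquad \zeta_\epsilon=-\epsilon(F+cI)E+O(\epsilon^2).
\]
Thus $q=-\epsilon(\dot k+ck)+O(\epsilon^2)$ in $L^1$, and $|u_\epsilon|+\Ln{q}=1+\epsilon\Delta(c)+O(\epsilon^2)$. Fix $\epsilon>0$ for which this exceeds one. As $d\to\infty$, \eqref{eq:U} gives $U=u_\epsilon\rho_D+q+o(1)$ in $L^1$. By \eqref{eq:split}, $\liminf_{d\to\infty}\Ln{du}\ge|u_\epsilon|+\Ln{q}>1$.
\end{proof}

Fix the data of Lemma~\ref{lem:amp}. Choose an integer $R\ge1$ with $|\beta_1|\gamma^R>2$, and put $N=m^R+1$. For $\kappa>0$, let $B^*$ be the matrix with indices $0,\dots,N$, taken modulo $N+1$, whose non-zero entries are
\[
 B^*_{0,0}=d,\quad B^*_{1,0}=-d,\qquad B^*_{j,j}=\kappa,\quad B^*_{j+1,j}=-\kappa\quad(1\le j\le N).
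\]
Its columns sum to zero. We first study an idealized ring with this coupling, in which agents $1,\dots,N$ are pure integrators:
\begin{equation}\label{eq:ring}
\begin{aligned}
 \dot\chi_0&=M\chi_0+(Q_0-d\ee)\sigma_0u_0+\kappa\ee\,\sigma_Nu_N,\\
 \dot u_1&=d\sigma_0u_0-\kappa\sigma_1u_1,\\
 \dot u_j&=\kappa\sigma_{j-1}u_{j-1}-\kappa\sigma_ju_j,\qquad 2\le j\le N .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ring}
There are $\kappa,T>0$ and a schedule on $[0,T]$ for which the transition matrix $\Phi_0$ of \eqref{eq:ring} satisfies $\det(I-\Phi_0)<0$.
\end{lemma}

\begin{proof}
We assemble the schedule from three operations. In each of them, all signals that are not mentioned are zero.
\begin{itemize}
\item \emph{Shift $j$}, for $1\le j\le N$: set $\sigma_j=1$ for a time $\kappa^{-1/2}$. As $\kappa\to\infty$, the transition matrix tends to the map that adds $u_j$ to $u_{j+1}$, sets $u_j$ to zero and changes nothing else. Here $u_{N+1}=u_0$.
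\item \emph{Clear}: wait for a time $\kappa$. Since $M$ is Hurwitz, the limiting map sets $\chi_0$ to zero and changes nothing else.
\item \emph{Run $j$}, for $1\le j\le m$: let $\sigma_0$ follow the schedule of Lemma~\ref{lem:amp} on $[t_{j-1},t_j)$. This map does not depend on $\kappa$. It evolves $\chi_0$ as in that lemma and adds $\int d\sigma_0u_0\,dt$ to $u_1$.
\end{itemize}
Let $P$ be the coordinate projection onto $u_1$. We construct a finite sequence of operations, independent of $\kappa$, whose limiting maps have product $\theta P$ with $|\theta|>1$.

Begin with shifts $2,3,\dots,N$ followed by a clear. Their product is $P$. By linearity, it remains to follow the state with $u_1=1$ and all other coordinates zero.

Say that the ring \emph{holds the list} $(v_1,\dots,v_l)$, where $l\le N-1$, if $u_{N+1-j}=v_j$ for $1\le j\le l$ and all other coordinates vanish. Shifts $1,\dots,N-1$ produce the list $(1)$. To \emph{load} the first entry of a list, apply shifts $N,N-1,\dots,N-l+1$. This makes $\chi_0=v_1\ee$ and advances the other entries by one place.

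After loading, perform runs $1,\dots,m$ in order. Run $j$ deposits $v_1\beta_j$ in $u_1$. After each run, move this deposit to the end of the list. This takes only shifts with index below $N$, which leave $\chi_0$ unchanged. Finish with a clear. Provided $l-1+m\le N-1$, the result is
\[
 (v_1,\dots,v_l)\longmapsto(v_2,\dots,v_l,\ v_1\beta_1,\dots,v_1\beta_m).
\]
A \emph{round} applies this step once for each entry present at its start. During $R$ rounds the length never exceeds $m^R=N-1$. Afterwards the list consists of all products $\beta_{j_1}\cdots\beta_{j_R}$, whose absolute values sum to $\gamma^R$. Choose a sign such that the entries of that sign have a sum of absolute value at least $\gamma^R/2$.

Now load the entries one at a time. After loading an entry of the chosen sign, perform run $1$ and then clear. After loading any other entry, only clear. Shift $1$ is never used in this phase, so the deposits accumulate in $u_1$. At the end all other coordinates vanish and $u_1=\theta$, where $|\theta|\ge|\beta_1|\gamma^R/2>1$.

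Perform the whole sequence twice. As $\kappa\to\infty$, the transition matrix $\Phi_0$ tends to $\theta^2P$, so $\det(I-\Phi_0)\to1-\theta^2<0$. Any sufficiently large $\kappa$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nec}}]
Fix $\kappa$, $T$ and the schedule from Lemma~\ref{lem:ring}, and extend the schedule periodically.

\emph{The network.} For $0<\delta<1$, let agents $j=1,\dots,N$ be $\dot x_j=-(1+\delta)x_j+y_j$, with $p_j=r_j=1$ and $s_j=\delta$. They satisfy \eqref{eq:old}, and
\[
 \ell_j=E_j=1,\qquad F_j=-1,\qquad k_j(0)=-H_j=c_j=\delta .
\]
Put $B=\diag(\ell_0,\dots,\ell_N)^{-1}(B^*+\delta I)$. Its off-diagonal entries are non-positive and $(\ell_0,\dots,\ell_N)B=(\delta,\dots,\delta)$, so $B$ is an M-matrix.

Let $\Phi$ be the transition matrix of \eqref{eq:ltv} over $[0,T]$, with $J=B$ and the fixed schedule. It is continuous in $\delta$ up to $\delta=0$. At $\delta=0$, system \eqref{eq:ltv} consists of \eqref{eq:ring} and the equations $\dot\zeta_j=-\zeta_j+u_j$, $1\le j\le N$, which do not feed back into \eqref{eq:ring}. In that case
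\[
 \det(I-\Phi)=(1-e^{-T})^N\det(I-\Phi_0)<0 .
\]
Fix $\delta>0$ so small that $\det(I-\Phi)<0$ still holds.

\emph{A first periodic solution.} Divide $[0,T]$ into finitely many intervals $[\tau,\tau')$ on which the schedule is constant. On each of them set
\[
 u_i^*(t)=1+\Big(\frac12-\sigma_i(t)\Big)\sin^2\frac{\pi(t-\tau)}{\tau'-\tau}.
\]
The periodic extension of $u^*$ is continuously differentiable. Away from the endpoints, $|u_i^*|<1$ when $\sigma_i=1$, and $u_i^*>1$ when $\sigma_i=0$. Since $F_i$ is Hurwitz, the second equation of \eqref{eq:nf} with $u_i=u_i^*$ has a $T$-periodic solution $\zeta_i^*$. Solve the first equation for $y_i=y_i^*$, and put $w=y^*-B\sat(u^*)$. Then $w$ is continuous and $T$-periodic, and $\chi^*=(u^*,\zeta^*)$ is a $T$-periodic solution of the closed loop.

Let $\Pi$ be the period map for this $w$. It is Lipschitz, and we claim that it has derivative $\Phi$ at $\chi^*(0)$. An initial deviation of size $\varepsilon$ produces a deviation $\tilde\chi=O(\varepsilon)$ on $[0,T]$. The remainder
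\[
 \sat(u_i^*+\tilde u_i)-\sat(u_i^*)-\sigma_i\tilde u_i
\]
is $O(\varepsilon)$. For small $\varepsilon$ it vanishes unless $|u_i^*-1|\le|\tilde u_i|$, and the set of such times has measure tending to zero with $\varepsilon$. The remainder therefore has $L^1$ norm $o(\varepsilon)$ on $[0,T]$. Variation of constants gives $\tilde\chi(T)=\Phi\tilde\chi(0)+o(\varepsilon)$, as claimed.

\emph{A second periodic solution.} We use two standard properties of the Brouwer degree \cite[Chapter 1]{deimling}. First, suppose that $S$ is an invertible matrix and that a continuous map $\Psi$ satisfies $\lVert\Psi(v)-Sv\rVert<\lVert Sv\rVert$ on a sphere about the origin. Then the degree of $\Psi$ on the enclosed ball is $\sign\det S$. Second, the degrees on two concentric balls agree if $\Psi$ has no zero in the closed shell between them.

Take $\Psi(v)=\chi^*(0)+v-\Pi(\chi^*(0)+v)$. On small balls its degree is $\sign\det(I-\Phi)=-1$. Let $\mathbf M$ be the block diagonal matrix with blocks $M_i$. Since $\sat$ is bounded, \eqref{eq:lure} shows that $\Psi(v)-(I-e^{\mathbf MT})v$ is bounded. On large balls the degree is therefore $\sign\det(I-e^{\mathbf MT})$, which is $+1$ because $\mathbf M$ is Hurwitz. Hence $\Psi$ has a zero $v\ne0$, and $\chi^*(0)+v$ is the initial state of a second $T$-periodic solution.
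\end{proof}

\section{Proof of Stability for Constant Disturbances}\label{sec:const}
Here we apply Lemma~\ref{lem:l1} to the velocity of a single solution, after removing the anti-windup term from it.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:const}}]
Along a solution of \eqref{eq:nf}, define
\[
 \bar u_i=\dot u_i+c_ih_i(u_i)=-H_i(\zeta_i-E_iu_i)-\ell_iy_i,\qquad \bar\zeta_i=F_i(\zeta_i-E_iu_i),
\]
where we used $k_i(0)=-H_iE_i$. These are Lipschitz functions of the state $\chi$, and
\begin{equation}\label{eq:vel}
 \frac{d}{dt}(\zeta_i-E_iu_i)=\bar\zeta_i-E_i\bar u_i .
\end{equation}
Let $\sigma_i=1$ when $|u_i|<1$, and $\sigma_i=0$ otherwise. Since $h_i(u_i)=0$ when $\sigma_i=1$, we have $\phi_i:=\frac{d}{dt}\sat(u_i)=\sigma_i\bar u_i$ almost everywhere. As $w$ is constant, $\dot y=J(t)\phi$, where $J(t)$ is the Jacobian of $b$ at $\sat(u(t))$. By \eqref{eq:vel},
\[
 \dot{\bar u}_i=-k_i(0)\bar u_i-H_i\bar\zeta_i-\ell_i(J\phi)_i,\qquad \dot{\bar\zeta}_i=F_i\bar\zeta_i-F_iE_i\bar u_i .
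\]
This is \eqref{eq:ltv} with every $c_i$ replaced by zero. Lemma~\ref{lem:l1} then needs only Assumption~\ref{as:tune}(a), and shows that $\phi$ is integrable. Hence $\sat(u(t))$ converges. By \eqref{eq:lure}, $\chi(t)$ converges too, and its limit is an equilibrium.

Next we prove uniqueness. Every equilibrium satisfies
\[
 b_i(\sat(u))+w_i+s_ih_i(u_i)/G_i(0)=0
\]
and is determined by $u$. Given two solutions $u,u'$ of these equations, subtract, multiply equation $i$ by $\eta_i\sign(u_i-u_i')$ and sum. Applying \eqref{eq:dom} to the averaged Jacobian gives
\[
 \mu\wn{\sat(u)-\sat(u')}+\sum_i\frac{\eta_is_i}{G_i(0)}|h_i(u_i)-h_i(u_i')|\le0 .
\]
Thus $u=u'$, and all solutions converge to one equilibrium $\chi^0$.

It remains to prove Lyapunov stability. Let $\mathcal I=\{i:|u_i^0|>1\}$ and $\varepsilon=\wn{\chi(0)-\chi^0}$. For $i\notin\mathcal I$, the quantity $\bar u_i$ vanishes at $\chi^0$, and by \eqref{eq:vel} so does $\bar\zeta_i$. Their initial values are therefore $O(\varepsilon)$. Consider an interval $[0,T]$ on which $|u_i|>1$ for all $i\in\mathcal I$. There $\phi_i=0$ for $i\in\mathcal I$, so the pairs $(\bar u_i,\bar\zeta_i)$ with $i\notin\mathcal I$ solve a system \eqref{eq:ltv} of their own. Its coupling is a principal submatrix of $J$, which also satisfies \eqref{eq:dom}. Lemma~\ref{lem:l1} gives $\int_0^T\wn{\phi}\,dt=O(\varepsilon)$, uniformly in $T$. Hence $\sat(u)-\sat(u^0)=O(\varepsilon)$ on $[0,T]$, and \eqref{eq:lure} gives $\chi-\chi^0=O(\varepsilon)$ there, again uniformly in $T$. For small $\varepsilon$, this keeps $|u_i|-1$ bounded below by a positive constant for $i\in\mathcal I$. By continuity, the estimate then holds for all time.
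\end{proof}

\section{Conclusions}\label{sec:concl}
For stable, minimum-phase agents of relative degree one, two local inequalities make decentralized anti-windup PI-control exponentially incrementally stable under any coupling that satisfies Assumption~\ref{as:b}. This extends the stability theorem of \cite{source} to multi-state agents and time-varying disturbances, and it enlarges the tuning region for first-order agents. Within this class of agents, no wider local rule gives the same guarantee for all M-matrix networks.

Some questions remain. For constant disturbances we have not determined the exact tuning region, nor whether Theorem~\ref{thm:const} extends beyond saturation. The counterexamples of Theorem~\ref{thm:nec} may need many agents and strong coupling, so bounds on the size or the gain of the network could allow a wider rule. Agents of higher relative degree are not covered.

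\begin{thebibliography}{99}
\bibitem{source} F.~Agner, J.~Hansson, P.~Kergus, A.~Rantzer, S.~Tarbouriech, L.~Zaccarian, Decentralized PI-control and anti-windup in resource sharing networks, arXiv:2311.00433 (2023).
\bibitem{AR} F.~Agner, A.~Rantzer, On PI-control in capacity-limited networks, arXiv:2411.14077 (2024).
\bibitem{berg} R.~van den Berg, A.~Pogromsky, J.~E.~Rooda, Convergent systems design: anti-windup for marginally stable plants, in: Proc. 45th IEEE Conference on Decision and Control, 2006.
\bibitem{ZF} G.~Zames, P.~L.~Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\bibitem{KS} V.~V.~Kulkarni, M.~G.~Safonov, Incremental positivity nonpreservation by stability multipliers, IEEE Trans. Automat. Control 47 (2002).
\bibitem{heath} W.~P.~Heath, S.~Das, J.~Carrasco, Multipliers for forced Lurye systems with slope-restricted nonlinearities, arXiv:2512.24453.
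\bibitem{DJB} A.~Davydov, S.~Jafarpour, F.~Bullo, Non-Euclidean contraction theory for robust nonlinear stability, arXiv:2103.12263 (2021).
\bibitem{PG} V.~Piengeon, C.~Guiver, A linear dissipativity approach to incremental input-to-state stability for a class of positive Lur'e systems, arXiv:2402.03955 (2024).
\bibitem{datko} R.~Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, SIAM J. Math. Anal. 3 (1972).
\bibitem{DO} M.~A.~Dahleh, Y.~Ohta, A necessary and sufficient condition for robust BIBO stability, Systems Control Lett. 11 (1988).
\bibitem{HJ} R.~A.~Horn, C.~R.~Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.
\bibitem{willems} J.~C.~Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, Arch. Ration. Mech. Anal. 45 (1972).
\bibitem{deimling} K.~Deimling, Nonlinear Functional Analysis, Springer, 1985.
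\end{thebibliography}

\appendix
\section*{Appendix}
The two remaining proofs concern a single agent, whose index is omitted.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nf}}]
The identity $\lambda G(\lambda)=CE+CA(\lambda I-A)^{-1}E$ gives
\[
 (p\lambda+r)G(\lambda)/\ell=1+H(\lambda I-A)^{-1}E .
\]
The reciprocal of the right-hand side is $1-H(\lambda I-F)^{-1}E$, so $k(t)=-He^{Ft}E$. Moreover,
\[
 \det(\lambda I-F)=\det(\lambda I-A)\,(p\lambda+r)G(\lambda)/\ell ,
\]
which has no zero in the closed right half-plane. Hence $F$ is Hurwitz.

The change of coordinates has the inverse $\xi=(\zeta-Eu)/\ell$, $z=-(u+pC\xi)/r$. Differentiating $u$ and $\zeta$ gives
\[
 \dot u=-p\dot x-rx-ch(u)=-\ell H\xi-\ell y-ch(u),\qquad \dot\zeta=\ell F\xi-cEh(u).
\]
Substituting $\ell\xi=\zeta-Eu$ and $HE=-k(0)$ yields \eqref{eq:nf}. Writing $h(u)=u-f(u)$ yields \eqref{eq:lure}, with
\[
 M=\begin{bmatrix}-k(0)-c&-H\\-(F+cI)E&F\end{bmatrix},\qquad Q=c\begin{bmatrix}1\\E\end{bmatrix}.
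\]
In the original coordinates, $\dot\chi=M\chi$ reads $\dot\xi=A\xi$, $\dot z=(1-ps)C\xi-cz$. This system is block triangular with Hurwitz diagonal blocks, so $M$ is Hurwitz.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rules}}]
Put $\omega_0=r/p$, so that $c/\omega_0=ps$.

(i) Here $k(t)=(a-\omega_0)e^{-\omega_0t}$, which is non-increasing exactly when $r\le ap$. In that case
\[
 p\Delta(c)=(ap-r)\big(|ps-1|-1\big)-rps .
\]
If $ps\le1$, this is negative and the second inequality of \eqref{eq:new} holds as well. If $ps>1$, it equals $ps(ap-2r)-2(ap-r)$.

(ii) We have $CE=\sum_jg_j>0$. Since all $g_j$ are positive, $G$ changes sign between consecutive poles. Its $m-1$ zeros are therefore $-\omega_1,\dots,-\omega_{m-1}$, with $a_j<\omega_j<a_{j+1}$, and Assumption~\ref{as:agent} holds. If $\omega_0\le a_1$, then
\[
 1+\hat k(\lambda)=\frac{\prod_{l=1}^m(\lambda+a_l)}{\prod_{l=0}^{m-1}(\lambda+\omega_l)},\qquad
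 k(t)=\sum_{j=0}^{m-1}\varrho_je^{-\omega_jt},\qquad
 \varrho_j=\frac{\prod_{l}(a_l-\omega_j)}{\prod_{l\ne j}(\omega_l-\omega_j)} .
\]
The numerator and the denominator of $\varrho_j$ each have exactly $j$ negative factors. Hence $\varrho_j\ge0$ and $k$ is non-increasing. If also $ps\le2$, then $c\le2\omega_j$ for every $j$, and
\[
 \Ln{\dot k+ck}\le\sum_j\varrho_j\,|1-c/\omega_j|\le\sum_j\varrho_j=k(0).
\]
Thus $\Delta(c)\le-c<0$.
\end{proof}

\end{document}
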